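# CASCADE: Learning the Entire Pareto Front at the Single-Preference Sample Rate in MORL with General Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence results for multi-objective reinforcement learning (MORL) with general policy classes treat one preference at a time. Covering the Pareto front of $m$ objectives on a grid then multiplies the sample cost by $\epsilon^{-(m-1)}$. We remove this factor. Suppose the smoothed weighted-Chebyshev objective, with smoothing parameter $\mu\le1$, satisfies a local Polyak–Łojasiewicz (PL) inequality with constant $\rho\ge\epsilon$. One run of our algorithm returns, for every preference simultaneously, a policy that is $\epsilon$-optimal up to the bias in that inequality. It converges linearly and uses
$$\widetilde{\mathcal O}\Big(\frac{\rho^{-(m-1)}}{\epsilon(\epsilon+\rho\mu)}\Big)$$
episodes, with no explicit dependence on the numbers of states, actions or parameters. A lower bound shows that the minimax sample complexity is $\widetilde\Theta(\rho^{-(m-1)}\epsilon^{-2})$ for fixed $m$ and $\mu\le\epsilon\le\rho$. The rate $\widetilde{\mathcal O}(\epsilon^{-2})$ for the whole front persists under gradient domination with any exponent $\alpha\in(1,2]$. At $\alpha=1$, the whole front is polynomially harder than a single preference.

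## 1 Introduction

**1) Background and Motivations:** A learner facing conflicting rewards often does not know which trade-off its user will want. It should therefore return a good policy for every preference vector $p$. The SWEEP algorithm (Anonymous, 2026) approaches this by running a deep neural actor-critic on a smoothed weighted-Chebyshev (WC) objective $G_\mu(\cdot\mid p)$. Under a PL-type assumption, its main theorem bounds the expected optimality gap for a fixed $p$ by
$$\mathcal O(1/T)+\mathcal O(\sqrt{\epsilon_{\rm bias}})+\mathcal O(M^{-1/2})+\widetilde{\mathcal O}\big(\mu^{-1}\sqrt m\cdot\text{critic error}\big),$$
where $T$ counts iterations and $M$ is the batch size. Two difficulties remain.

(1) The critic error contains terms that do not vanish with more data, and it is amplified by $1/\mu$. Yet $\mu$ must be of order $\epsilon$ if $G_\mu$ is to approximate the WC objective within $\epsilon$.

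(2) Every preference needs its own run. The same is true of the $\widetilde{\mathcal O}(\epsilon^{-2})$ result of Ganesh & Aggarwal (2026) for a fixed smooth scalarization. On an $\epsilon$-grid of preferences, that rate becomes $\widetilde{\mathcal O}(\epsilon^{-(m+1)})$.

This leads us to ask:

> **(Q):** How many samples are necessary and sufficient to reach global optimality for all preferences at once, uniformly in $\mu$?

**2) Technical Challenges.**

- The gradient of $G_\mu$ has sensitivity $1/\mu$ to the unknown returns. An analysis that requires an accurate gradient estimate deteriorates as $\mu\to0$.
- Different preferences lead to different policies, and hence to different data distributions. We have no simulator and no distribution known to cover all of them.
- A lower bound must hide many independent estimation problems along the front, while keeping the PL inequality valid at every preference.

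**3) Main Contributions.**

(1) We give an algorithm, CASCADE, whose guarantee holds with high probability for all preferences simultaneously (Theorem 1). Under the PL condition it converges linearly and has no critic error floor. Its sample complexity is $\widetilde{\mathcal O}(\rho^{-(m-1)}\epsilon^{-2})$ for every $\mu>0$ and $\epsilon\le\rho$.

(2) We prove that both factors are necessary up to logarithms when $\mu\le\epsilon$ (Theorem 2(a)). For fixed small $\rho$ and $\epsilon,\mu\le\rho$, the optimal rate is $\widetilde\Theta(1/(\epsilon(\epsilon+\mu)))$.

(3) We locate the threshold for this phenomenon. The grid factor disappears for every domination exponent $\alpha>1$. At $\alpha=1$, with a logarithmic domination constant, one preference costs $\widetilde{\mathcal O}(\epsilon^{-2})$ but the front costs $\widetilde\Omega(\epsilon^{-(m+3)/2})$ (Theorem 2(b)).

## 2 Related Work

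**1) Single-Objective Policy Optimization:** Cesani et al. (2026) establish the rate $\widetilde\Theta(\epsilon^{-2})$ under weak gradient domination. Zhang et al. (2021) control importance weights by limiting the step length, a device we also use. Naskar et al. (2026) show that weak gradient domination on the entire Euclidean space makes every policy optimal up to the bias. Their observation is the reason our assumption is local.

**2) Compositional and Multi-Objective Optimization:** The smoothed WC objective is studied by Lin et al. (2024). Our update is a trust-region form of the prox-linear method, whose stochastic versions appear in Tran-Dinh et al. (2020) and Zhang & Xiao (2020). Fast rates for one smooth gradient-dominated objective are given by Zhang & Xiao (2019) and Fatkhullin et al. (2022). We borrow three further tools:

- recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018);
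- median selection in metric spaces (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016);
- the principle that gradient inequalities force descent paths to have finite length (Łojasiewicz, 1963).

Wegel et al. (2025) study Pareto set learning in supervised problems, where the data distribution does not depend on the model.

**3) MORL Algorithms:** The closest results are those of Anonymous (2026) and Ganesh & Aggarwal (2026), described above. Guarantees for all preferences are known in tabular models (Qiu et al., 2024; Wang, 2026). Following the front by warm starts and reusing samples by importance weighting are established practical ideas (Parisi et al., 2014; 2017). Our contribution is a scheme for which such reuse is provably optimal. Appendix A compares the rates.

## 3 Multi-Objective Reinforcement Learning: A Primer

### 3.1 The MORL Problem

Consider a Markov decision process with initial state $s_0$, discount factor $\gamma\in(0,1)$ and rewards $r_1,\dots,r_m$, where $m\ge2$. Policies $\pi_\theta$ have positive densities and are indexed by a known closed convex subset $\Theta$ of a Euclidean space. We use normalized returns and their distances from a reference point:
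$$J_i(\theta)=(1-\gamma)\,\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^tr_i(s_t,a_t),\qquad f_i(\theta)=J_i^{\rm ub}-J_i(\theta).$$
Throughout, $\|\cdot\|$ is the Euclidean norm.

### 3.2 The Sampling Model

As in SWEEP, the process restarts at $s_0$ with probability $1-\gamma$ after each step. We assume that restarts are observed. They divide the trajectory into *episodes*, whose length $\tau$ satisfies $\mathbb P(\tau=t)=(1-\gamma)\gamma^{t-1}$. An episode thus costs $1/(1-\gamma)$ transitions on average. Its last reward $r_i^{\rm last}$ has mean $J_i(\theta)$ under $\pi_\theta$.

### 3.3 Weighted-Chebyshev Scalarization

For $p$ in the positive simplex $\Delta_m^{++}$ and $\mu>0$, define
$$\Psi_p(u)=\mu\log\sum_{i=1}^me^{p_iu_i/\mu},\qquad G_\mu(\theta\mid p)=\Psi_p(f(\theta)),$$
$$\mathrm{Gap}(\theta\mid p)=G_\mu(\theta\mid p)-\inf_\Theta G_\mu(\cdot\mid p),\qquad \sigma(\theta\mid p)=\mathrm{dist}\big(0,\nabla G_\mu(\theta\mid p)+N_\Theta(\theta)\big).$$
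Here $N_\Theta$ is the normal cone, so $\sigma$ is the gradient norm at interior points.

The function $\Psi_p$ is convex. Its gradient is $w_p(u)=p\odot\lambda$, where $\lambda=\mathrm{softmax}(p\odot u/\mu)$. Write
$$D_p(u',u)=\Psi_p(u')-\Psi_p(u)-\langle w_p(u),u'-u\rangle.$$
We will use
$$\|w_p(u)\|_1\le1,\qquad 0\le D_p(u',u)\le\frac{\|u'-u\|_\infty^2}{2\mu},\qquad \|w_p(u)\|_1\ge\frac{\min_iu_i}{m\max_iu_i}\quad\text{if }u>0. \tag{1}$$
The second bound holds because the Hessian form of $\Psi_p$ is a variance under $\lambda$ divided by $\mu$. The third follows from Chebyshev's sum inequality $\sum_i\lambda_ip_iu_i\ge\frac1m\sum_ip_iu_i$.

## 4 The CASCADE Algorithm

**1) Algorithm Overview:** Let $\mathcal P\subseteq\Delta_m^{++}$ be the set of preferences to be served. It may be a single point or the whole simplex. The constants $b,B,M_g,M_h,\alpha,\kappa,\epsilon_0$ and the point $\theta_{\rm init}$ come from the assumptions in Section 5. Set
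$$r_*=\frac{\log(1/\gamma)}{8M_g},\qquad L=\max\Big\{\frac1{r_*},\ \Big(\mathbb E\Big[\gamma^{-\tau/2}\big((1+M_g\tau)^2+M_h\tau\big)^2\Big]\Big)^{1/2}\Big\}\in[1,\infty),$$
and let $\Lambda=4mB/b$ and $c_0=b/(32B)$.

There are $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages. Stage $k$ works at accuracy $\epsilon_k=2^{-k}\epsilon_0$ on a smallest $\epsilon_k/(8B)$-net $P_k\subseteq\mathcal P$ in the $\ell_\infty$ norm. Its parameters, with the index $k$ suppressed, are
$$g=\frac{\epsilon_k^{1/\alpha}}{80\Lambda\kappa},\quad \xi=\frac{c_0g}9,\quad h=\frac\xi L,\quad T=\Big\lceil\frac{2\epsilon_k}{gh}\Big\rceil,\quad \delta=\max\Big\{c_0\epsilon_k,\sqrt{\mu gh/2}\Big\}, \tag{2}$$
$$M_0=\Big\lceil\frac{288L^2}{\min\{\xi,\delta/2\}^2}\Big\rceil,\qquad M_t=288T\quad(t\ge1).$$
For failure probability $\zeta$, we use $Q=\lceil\log_2(m\sum_k|P_k|(T_k+1)/\zeta)\rceil$ replicates of each estimate.

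**Algorithm 1: CASCADE.** For $k=0,\dots,K-1$:

1. Activate every $p\in P_k$. If $k=0$, start it at $\theta_{\rm init}$. Otherwise, start it at the last iterate of a nearest point of $P_{k-1}$.
2. For rounds $t=0,\dots,T-1$:
   - Among the active iterates $\theta_t(p)$, choose a maximal subset with pairwise distances greater than $r_*$. Call its members *anchors*.
   - From each anchor policy, draw $Q$ independent batches of $M_t$ episodes.
   - For each active $p$, compute the estimates (3) from the batches of a nearest anchor, and take the step (4).
   - Deactivate $p$ after this step if $-\langle d_t,v_t\rangle<gh$.

For any $p\in\mathcal P$, the output $\widehat\theta(p)$ is the last iterate of a nearest point of $P_{K-1}$.

**2) The Evaluation Component:** For an episode drawn from anchor $\bar\theta$, let
$$W_\theta=\prod_{l<\tau}\frac{\pi_\theta(a_l\mid s_l)}{\pi_{\bar\theta}(a_l\mid s_l)},\qquad F_i(\theta)=J_i^{\rm ub}-W_\theta\,r_i^{\rm last}.$$
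Write $\mathrm{avg}_q$ for the average over batch $q$ of the current round. Each preference maintains
$$H^q_{0,i}=\mathrm{avg}_q\nabla F_i(\theta_0),\qquad H^q_{t,i}=H^q_{t-1,i}+\mathrm{avg}_q\big[\nabla F_i(\theta_t)-\nabla F_i(\theta_{t-1})\big]. \tag{3}$$
A *median* of $Q$ points is one of them that minimizes the radius of a ball, centered at that point, containing more than half of the points. Row $i$ of the matrix $\widehat H_t$ is a median of $(H^q_{t,i})_q$. The initial value estimate $\widehat f_{0,i}$ is a median of $(\mathrm{avg}_qF_i(\theta_0))_q$. These estimates replace the neural critic.

**3) The Actor Component:** The update is
$$v_t\in\operatorname*{argmin}_{\|v\|\le h,\ \theta_t+v\in\Theta}\Psi_p(\widehat f_t+\widehat H_tv),\qquad \theta_{t+1}=\theta_t+v_t,\qquad \widehat f_{t+1}=\widehat f_t+\widehat H_tv_t. \tag{4}$$
The stopping test uses $d_t=\widehat H_t^\top w_p(\widehat f_{t+1})$.

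**Remark 1.** The convex problem in (4) requires no new data, and we assume it is solved exactly. Computation still grows with $|P_k|$. The savings we prove concern interaction with the environment.

## 5 Theoretical Convergence Analysis

**Assumption 1 (Reward).** Rewards lie in $[0,1]$. There are constants $0<b\le1\le B$ with $f(\theta)\in[b,B]^m$ on $\Theta$.

For example, $J_i^{\rm ub}=2$ gives $b=1$ and $B=2$.

**Assumption 2 (Score).** On an open convex set containing $\Theta$, the score $\nabla_\theta\log\pi_\theta(a\mid s)$ has norm at most $M_g$ and is $M_h$-Lipschitz in $\theta$, for all $(s,a)$.

This is also the regularity condition of Ganesh & Aggarwal (2026). It holds for softmax policies on finitely many actions, given by sigmoid networks of any depth, when the inputs and $\Theta$ are bounded.

**Assumption 3 (Local Gradient Domination).** There are $\alpha\in[1,2]$, $\kappa\ge1$, $\epsilon_{\rm b}\ge0$ and $\epsilon_0\in(0,1]$ with the following properties. First, $\mathrm{Gap}(\theta_{\rm init}\mid p)\le\epsilon_{\rm b}+\epsilon_0$ for all $p\in\mathcal P$. Second,
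$$\mathrm{Gap}(\theta\mid p)\le\epsilon_{\rm b}+\big(\kappa\,\sigma(\theta\mid p)\big)^\alpha \tag{5}$$
whenever $p\in\Delta_m^{++}$ is within $\ell_\infty$ distance $\epsilon_0/(16B)$ of $\mathcal P$ and $\theta\in\Theta$ satisfies $\mathrm{Gap}(\theta\mid p)\le\epsilon_{\rm b}+2\epsilon_0$.

Gaps never exceed $1$, so the first property is automatic when $\epsilon_0=1$. The case $\alpha=2$, $\kappa^2=1/(2\rho)$ is the PL inequality in Assumption 6 of Anonymous (2026), with $\epsilon_{\rm b}$ as its bias term. Relative to that work, we add a Lipschitz score and require $\kappa$ to be uniform near $\mathcal P$. We do not use its assumptions on mixing, compatible approximation, Lipschitz value functions or network architecture.

**Remark 2.** Anonymous (2026) imposes the PL inequality at every point of the Euclidean parameter space. The phenomenon found by Naskar et al. (2026) then occurs. Let $\theta_j$ maximize $G_\mu(\theta\mid p)-\|\theta\|^2/j$. Then $\|\theta_j\|^2\le j$, so $\|\nabla G_\mu(\theta_j\mid p)\|\le2/\sqrt j$, while $G_\mu(\theta_j\mid p)\to\sup G_\mu(\cdot\mid p)$. By (5), every policy already has gap at most $\epsilon_{\rm b}$. Restricting to $\Theta$ or to a sublevel set avoids this conclusion. Appendix C gives nontrivial examples with $\epsilon_{\rm b}=0$.

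Let $\mathcal N(\mathcal P,x)$ be the smallest size of an $\ell_\infty$ $x$-net of $\mathcal P$ contained in $\mathcal P$. With $\beta=1-1/\alpha$, define
$$\epsilon_*=\Big(\frac{r_*(1-2^{-\beta})}{480\Lambda\kappa}\Big)^{1/\beta}\ \text{ if }\alpha>1,\qquad \epsilon_*=0\ \text{ if }\alpha=1,$$
$$n(\epsilon)=\min\Big\{\frac1{\epsilon^2},\frac{\kappa^2}{\mu\epsilon^{2/\alpha}}\Big\}+\frac{\kappa^2}{\epsilon^{2/\alpha}}+\kappa^4\epsilon^{2-4/\alpha}.$$

**Theorem 1 (Global Convergence for All Preferences).** *Let Assumptions 1–3 hold, and let $\mu>0$, $\epsilon\in(0,\epsilon_0)$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, Algorithm 1 satisfies*
$$\sup_{p\in\mathcal P}\mathrm{Gap}\big(\widehat\theta(p)\mid p\big)\le\epsilon_{\rm b}+\epsilon.$$
*It always uses at most $C\kappa^2\epsilon^{1-2/\alpha}\log(2/\epsilon)$ rounds and at most*
$$C\,\mathcal N\Big(\mathcal P,\frac{\max\{\epsilon,\epsilon_*\}}{8B}\Big)\,n(\epsilon)\,\log^2\frac{2\kappa}{\epsilon\zeta}$$
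*episodes. The constant $C$ depends only on $m,\gamma,M_g,M_h,b,B$.*

The proof, in Appendix B, rests on two facts. First, an error in the estimated returns has the same effect on the search direction as a comparably small change of preference. This removes the factor $1/\mu$. Second, for $\alpha>1$ the total remaining movement is small once the accuracy reaches $\epsilon_*$. From then on the grid keeps growing, but the number of anchors stays bounded.

For the whole simplex, $\mathcal N(\Delta_m^{++},x)=\mathcal O(x^{-(m-1)})$ when $x\le1$. Since $\epsilon_*$ does not depend on $\epsilon$, fixed $\alpha>1$ and $\kappa$ give $\widetilde{\mathcal O}(\epsilon^{-2})$ episodes, uniformly in $\mu$.

In the PL case $\epsilon_*=\Theta(\rho)$. For $\epsilon\le\rho$ and $\mu\le1$, Theorem 1 then gives
$$\mathcal O\big(\rho^{-1}\log(2/\epsilon)\big)\ \text{rounds}\qquad\text{and}\qquad\widetilde{\mathcal O}\Big(\frac{\rho^{-(m-1)}}{\epsilon(\epsilon+\rho\mu)}\Big)\ \text{episodes}. \tag{6}$$

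**Corollary 1 (Pareto Front Recovery).** *Let $\mathcal P=\Delta_m^{++}$. On the event of Theorem 1:*

*(i) For every $p$, no $\theta'\in\Theta$ improves all returns of $\widehat\theta(p)$ by more than $\frac{mB}b(\epsilon_{\rm b}+\epsilon)$.*

*(ii) For every $\theta'\in\Theta$, there is a $p$ with $J_i(\widehat\theta(p))\ge J_i(\theta')-\frac{mB}b(\epsilon_{\rm b}+\epsilon+\mu\log m)$ for all $i$.*

Part (i) also removes the factor $1/\min_ip_i$ from the corresponding corollary for SWEEP.

**Theorem 2 (Lower Bounds).** *Fix $m\ge2$, $\gamma=1/2$, $M_g=M_h=1$, $J_i^{\rm ub}=2$, $\epsilon_{\rm b}=0$, $\epsilon_0=1$ and $\mathcal P=\Delta_m^{++}$. There are $c,C>0$, depending only on $m$, for which the following holds. Suppose an algorithm uses at most $n$ episodes and achieves $\sup_p\mathrm{Gap}(\widehat\theta(p)\mid p)\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3.*

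*(a) If $\alpha=2$, $\kappa^2=1/(2\rho)$ and $\max\{\epsilon,\mu\}\le\rho\le c$, then*
$$n\ge\frac{c\,\big(\rho\log^2(1/\rho)\big)^{-(m-1)}}{\epsilon(\epsilon+\mu)}.$$

*(b) If $\alpha=1$, $\kappa=C\log(1/\epsilon)$ and $\mu\le\epsilon\le c$, then*
$$n\ge c\,\epsilon^{-2}\big(\epsilon\log^2(1/\epsilon)\big)^{-(m-1)/2}.$$

An instance consists of an unknown MDP and a known policy class, both of arbitrary size. The algorithm may choose any actions, including ones not drawn from that class. Part (a) matches (6), up to logarithms, in both $\rho$ and $\epsilon$ when $\mu\le\epsilon$. For fixed $\rho$, it matches in both $\epsilon$ and $\mu$. In the setting of part (b), Theorem 1 serves one preference with $\widetilde{\mathcal O}(\epsilon^{-2})$ episodes, which proves the separation.

## 6 Conclusion

Under a local PL inequality, the entire Pareto front can be learned with the same dependence on $\epsilon$ as one preference. The number of objectives enters through the factor $\rho^{-(m-1)}$, which is unavoidable. These results are conditional on gradient domination, and we have not verified that condition for any particular deep architecture. At $\alpha=1$ with logarithmic $\kappa$, our bounds $\widetilde\Omega(\epsilon^{-(m+3)/2})$ and $\widetilde{\mathcal O}(\epsilon^{-(m+1)})$ leave the exact exponent open.

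## References

- Anonymous. SWEEP: Achieving global convergence and enabling Pareto front exploration for deep neural MORL. Submission to ICLR 2027, 2026.
- L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. NeurIPS, 2022.
- S. Ganesh, V. Aggarwal. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518, 2026.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. ICML, 2024.
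- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. Les Équations aux Dérivées Partielles, 1963.
- A. Naskar, S. Ganesh, N. Saxena, W. U. Mondal, V. Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- S. Parisi, M. Pirotta, N. Smacchia, L. Bascetta, M. Restelli. Policy gradient approaches for multi-objective sequential decision making. IJCNN, 2014.
- S. Parisi, M. Pirotta, J. Peters. Manifold-based multi-objective policy search with sample reuse. Neurocomputing, 2017.
- S. Qiu, D. Zhang, R. Yang, B. Lyu, T. Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.
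- Q. Tran-Dinh, N. Pham, L. Nguyen. Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. arXiv:2002.07290, 2020.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- T. Wegel, G. So, J. Park, F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.
- J. Zhang, C. Ni, Z. Yu, C. Szepesvári, M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.
- J. Zhang, L. Xiao. A stochastic composite gradient method with incremental variance reduction. arXiv:1906.10186, 2019.
- J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357, 2020.

# Appendix

## A Comparison with Earlier Guarantees

The table holds $m$ and the domination or conditioning constants fixed. The rows rely on different assumptions.

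| Work | Landscape assumption | Preferences | Samples |
|---|---|---|---|
| Anonymous (2026) | PL and compatibility | One | Order $\mu^{-4}\epsilon^{-5}$ or more, with a critic floor |
| Ganesh & Aggarwal (2026) | Fisher non-degeneracy and compatibility | One | $\widetilde{\mathcal O}(\epsilon^{-2})$ for fixed $\mu$ |
| The same, on an $\epsilon$-grid | As above | All | $\widetilde{\mathcal O}(\epsilon^{-(m+1)})$ for fixed $\mu$ |
| **This work** | Local domination, $\alpha>1$ | **All** | $\widetilde{\mathcal O}(\epsilon^{-2})$ for every $\mu$ |
| **This work** | Local PL | **All** | $\widetilde\Theta(1/(\epsilon(\epsilon+\mu)))$ for $\epsilon,\mu\le\rho$ |

The first entry is what the SWEEP bound requires for a fixed network: order $1/\epsilon$ iterations, each with order $(\mu\epsilon)^{-4}$ critic steps.

## B Theoretical Proof of Theorem 1

We first show that accurate estimates make each stage contract the gap. We then establish this accuracy, and finally count the episodes.

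Log-sum-exp is $1$-Lipschitz in $\ell_\infty$, so
$$|\mathrm{Gap}(\theta\mid p)-\mathrm{Gap}(\theta\mid p')|\le2B\|p-p'\|_\infty. \tag{7}$$
From (2) we also have $h\le\min\{r_*,g/L\}$, $gh\le g^2\le\epsilon_k/6400$ and $T\le3\epsilon_k/(gh)$.

**Lemma 1.** *Let $\theta,\theta'\in\Theta$ be within $2r_*$ of $\bar\theta\in\Theta$. For an episode drawn from $\pi_{\bar\theta}$, the variables $F_i(\theta)$ and $\nabla F_i(\theta)$ are unbiased for $f_i(\theta)$ and $\nabla f_i(\theta)$. Each has mean squared error at most $L^2$, and*
$$\mathbb E\|\nabla F_i(\theta)-\nabla F_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2.$$
*Consequently $\nabla f_i$ is $L$-Lipschitz on $\Theta$.*

*Proof.* The gradient of $\log W_\theta$ is bounded by $M_g\tau$ and is $M_h\tau$-Lipschitz. On the convex set in question, therefore, $W_\theta\le e^{2r_*M_g\tau}=\gamma^{-\tau/4}$. It follows that $\|\nabla W_\theta\|\le\gamma^{-\tau/4}M_g\tau$, and that $\nabla W_\theta$ has Lipschitz constant $\gamma^{-\tau/4}(M_g^2\tau^2+M_h\tau)$. Each of these three bounds has second moment at most $L^2$.

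Unbiasedness follows from change of measure and dominated convergence. Taking expectations shows that $\nabla f_i$ is locally $L$-Lipschitz, and convexity of $\Theta$ makes this global. ∎

### Step A. One Stage Contracts the Gap

**Lemma 2 (Value Errors Are Preference Changes).** *Let $p\in\Delta_m^{++}$, $u\in[b,B]^m$ and $\|\widehat u-u\|_\infty\le\delta\le b/2$. There exist $p'\in\Delta_m^{++}$ and $c\in(0,\Lambda]$ such that*
$$\|p'-p\|_\infty\le2\delta/b,\qquad w_{p'}(u)=c\,w_p(\widehat u).$$

*Proof.* The map $\ell_i(x)=\mu\log x+u_ix$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with derivative at least $b$. Define $p_i'(t)$ by
$$\ell_i(p_i'(t))=\ell_i(p_i)+p_i(\widehat u_i-u_i)+t.$$
Then $p_i'(-\delta)\le p_i\le p_i'(\delta)$. By continuity, some $t\in[-\delta,\delta]$ gives $\sum_ip_i'(t)=1$. For this $t$, the derivative bound gives $|p_i'-p_i|\le2\delta/b$.

Dividing the defining equation by $\mu$ and exponentiating yields
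$$p_i'e^{p_i'u_i/\mu}=e^{t/\mu}p_ie^{p_i\widehat u_i/\mu}.$$
So the two gradients are proportional. Since $\widehat u\in[b/2,2B]^m$, (1) gives $\|w_p(\widehat u)\|_1\ge1/\Lambda$. Also $\|w_{p'}(u)\|_1\le1$, and hence $c\le\Lambda$. ∎

**Lemma 3.** *Fix a stage $k$ and $p\in P_k$, and suppose $\mathrm{Gap}(\theta_0\mid p)\le\epsilon_{\rm b}+\epsilon_k$. Suppose also that, for all $i$ and all rounds in which $p$ is active,*
$$|\widehat f_{0,i}-f_i(\theta_0)|\le\delta/2,\qquad\|\widehat H_{t,i}-\nabla f_i(\theta_t)\|\le\xi. \tag{8}$$
*Then the last iterate $\theta^+$ satisfies $\mathrm{Gap}(\theta^+\mid p)\le\epsilon_{\rm b}+\epsilon_k/4$.*

*Proof.* Write $G=G_\mu(\cdot\mid p)$. By Lemma 1 and $Lh=\xi$,
$$\|f(\theta_{t+1})-f(\theta_t)-\widehat H_tv_t\|_\infty\le\tfrac32\xi h. \tag{9}$$
Since $\frac32\xi hT\le c_0\epsilon_k/2\le\delta/2$, every iterate satisfies $\|\widehat f_t-f(\theta_t)\|_\infty\le\delta$.

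In (4), the point $v=0$ is feasible and lies in the interior of the ball. The optimality conditions therefore read
$$-d_t=\nu v_t+\mathbf n,\qquad \mathbf n\in N_\Theta(\theta_{t+1}),\quad\nu\ge0,$$
with $\nu=0$ unless $\|v_t\|=h$. As $\langle\mathbf n,v_t\rangle\ge0$, we obtain $-\langle d_t,v_t\rangle\ge h\|d_t+\mathbf n\|\ge0$.

If the stopping test fires, then $\|d_t+\mathbf n\|<g$. With $w=w_p(\widehat f_{t+1})$, this gives
$$\Big\|\sum_iw_i\nabla f_i(\theta^+)+\mathbf n\Big\|\le g+\xi+Lh\le2g. \tag{10}$$

*Case 1: $\delta=c_0\epsilon_k$.* Convexity gives $\Psi_p(\widehat f_{t+1})\le\Psi_p(\widehat f_t)+\langle d_t,v_t\rangle$. Moreover, $|\Psi_p(\widehat f_t)-G(\theta_t)|\le\delta\le\epsilon_k/32$. If the test never fires, then $G(\theta^+)\le G(\theta_0)-2\epsilon_k+2\delta$, which suffices.

Otherwise $G(\theta^+)\le G(\theta_0)+2\delta$. Apply Lemma 2 with $u=f(\theta^+)$ and $\widehat u=\widehat f_{t+1}$. Together with (10), it gives a preference $p'$ with
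$$\|p'-p\|_\infty\le\frac{\epsilon_k}{16B},\qquad\sigma(\theta^+\mid p')\le2\Lambda g.$$
By (7), the gaps at $p$ and $p'$ differ by at most $\epsilon_k/8$. In particular $\mathrm{Gap}(\theta^+\mid p')\le\epsilon_{\rm b}+2\epsilon_0$, so (5) applies at $p'$. Therefore
$$\mathrm{Gap}(\theta^+\mid p)\le\epsilon_{\rm b}+(2\kappa\Lambda g)^\alpha+\epsilon_k/8\le\epsilon_{\rm b}+\epsilon_k/4.$$

*Case 2: $\delta^2=\mu gh/2$.* Expand $\Psi_p$ at $\widehat f_{t+1}$, with $w=w_p(\widehat f_{t+1})$. The two bounds on $D_p$ in (1) show that, for every $\theta\in\Theta$,
$$G(\theta_{t+1})-G(\theta)\le\langle w,f(\theta_{t+1})-f(\theta)\rangle+gh/4. \tag{11}$$
Taking $\theta=\theta_t$ and using (9) gives $G(\theta_{t+1})-G(\theta_t)\le\langle d_t,v_t\rangle+gh/2$. If the test never fires, $G$ decreases by at least $Tgh/2\ge\epsilon_k$, which suffices.

Otherwise $\mathrm{Gap}(\theta^+\mid p)\le\epsilon_{\rm b}+\epsilon_k+gh/2\le\epsilon_{\rm b}+2\epsilon_0$. Let $\theta'$ minimize $G+L\|\cdot-\theta^+\|^2$ over $\Theta$, and put $x=\|\theta'-\theta^+\|$. By (10), (11) and Lemma 1,
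$$Lx^2\le G(\theta^+)-G(\theta')\le\frac{g^2}{4L}+2gx+\frac L2x^2.$$
Hence $x\le5g/L$ and $G(\theta^+)-G(\theta')\le23g^2$. Optimality of $\theta'$ gives $\sigma(\theta'\mid p)\le2Lx\le10g$. Since $G(\theta')\le G(\theta^+)$, inequality (5) applies at $\theta'$. Thus
$$\mathrm{Gap}(\theta^+\mid p)\le\epsilon_{\rm b}+(10\kappa g)^\alpha+23g^2\le\epsilon_{\rm b}+\epsilon_k/4.\qquad∎$$

### Step B. Control the Estimation Errors

**Lemma 4.** *With probability at least $1-\zeta$, (8) holds for every stage $k$ and every $p\in P_k$.*

*Proof.* Fix $k,p,i$, and let $e_t^q=H_{t,i}^q-\nabla f_i(\theta_t)$. Set $e_{-1}^q=0$, and freeze the errors after deactivation.

Condition on everything before the batches of round $t$ are drawn. This fixes the iterates and the anchors. By maximality, $\theta_t$ is within $r_*$ of its anchor, so $\theta_{t-1}$ is within $2r_*$ of it. By Lemma 1, the increments $e_t^q-e_{t-1}^q$ are conditionally centered, and they are conditionally independent over $q$. Their second moments are at most
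$$V_0=\xi^2/288,\qquad V_t=\xi^2/(288T)\quad(t\ge1).$$
For any set $I$ of replicates, the process
$$\prod_{q\in I}\Big(\|e_t^q\|^2+\sum_{t<t'<T}V_{t'}\Big)$$
is therefore a nonnegative supermartingale. Its initial value is at most $(\xi^2/144)^{|I|}$. By Markov's inequality, at a given $t$ the probability that $\|e_t^q\|>\xi/3$ for all $q\in I$ is at most $16^{-|I|}$.

Take a union bound over the at most $2^Q$ sets of size $\lceil Q/2\rceil$. Except with probability $2^{-Q}$, more than half of the replicates have error at most $\xi/3$. A ball of radius $2\xi/3$ around any such replicate contains a majority. So the ball of this radius around the median also contains a majority, and thus contains an accurate replicate. The median consequently has error at most $\xi$.

The same argument, with one increment and $\delta/2$ in place of $\xi$, applies to $\widehat f_{0,i}$. A union bound over at most $m\sum_k|P_k|(T_k+1)$ estimates finishes the proof. No independence between preferences is needed. ∎

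### Step C. Complete the Proof

*Accuracy.* Work on the event of Lemma 4. Suppose every $p\in P_k$ starts with gap at most $\epsilon_{\rm b}+\epsilon_k$, as is true for $k=0$. By Lemma 3 and (7), for any $p\in\mathcal P$, the last iterate of its nearest point in $P_k$ has gap at most
$$\epsilon_{\rm b}+\frac{\epsilon_k}4+2B\cdot\frac{\epsilon_k}{8B}=\epsilon_{\rm b}+\epsilon_{k+1}.$$
Induction and $\epsilon_K\le\epsilon$ prove the accuracy claim.

*Number of anchors.* Every executed stage has $\epsilon_k>\epsilon$. If also $\epsilon_k>\epsilon_*$, then each of its rounds has at most
$$|P_k|\le\mathcal N_*:=\mathcal N\big(\mathcal P,\max\{\epsilon,\epsilon_*\}/(8B)\big)$$
anchors.

Suppose some stage has $\epsilon_j\le\epsilon_*$, and let $j$ be the first. During stage $k$, an iterate moves at most $Th\le3\epsilon_k/g=240\Lambda\kappa\epsilon_k^\beta$. Along any chain of warm starts, the total movement from stage $j$ onward is therefore at most
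$$\frac{240\Lambda\kappa\,\epsilon_*^\beta}{1-2^{-\beta}}=\frac{r_*}2.$$
All later iterates thus lie in balls of radius $r_*/2$ around the outputs of stage $j-1$, or around $\theta_{\rm init}$ if $j=0$. Each ball holds at most one anchor per round. So these rounds also have at most $\mathcal N_*$ anchors.

*Episodes and rounds.* Stage $k$ uses at most $\mathcal N_*Q(M_0+288T^2)$ episodes. By (2),
$$T=\mathcal O(\kappa^2\epsilon_k^{1-2/\alpha}),\qquad M_0+T^2=\mathcal O(n(\epsilon_k)).$$
Both bounds are nonincreasing in $\epsilon_k$. Finally, $K=\mathcal O(\log(2/\epsilon))$ and $Q=\mathcal O(\log(2\kappa/(\epsilon\zeta)))$. Summing over the stages proves Theorem 1. ∎

**Proof of Corollary 1.** For (i), suppose $f(\theta')\le f(\widehat\theta(p))-t\mathbf 1$ with $t>0$. The segment from $f(\widehat\theta(p))$ to $f(\widehat\theta(p))-t\mathbf 1$ lies in $[b,B]^m$. Monotonicity of $\Psi_p$ and (1) give $\mathrm{Gap}(\widehat\theta(p)\mid p)\ge tb/(mB)$.

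For (ii), take $p_i\propto1/f_i(\theta')$, so that $p_i\ge b/(mB)$. For every $i$,
$$p_if_i(\widehat\theta(p))\le G_\mu(\widehat\theta(p)\mid p)\le G_\mu(\theta'\mid p)+\epsilon_{\rm b}+\epsilon=p_if_i(\theta')+\mu\log m+\epsilon_{\rm b}+\epsilon.$$
Dividing by $p_i$ proves the claim. ∎

## C Theoretical Proof of Theorem 2

We place many sites along a flat part of the front and hide one sign at each site. We then verify gradient domination and show that a successful algorithm must recover every sign.

Auxiliary notation in this appendix is local. Constants $c,C>0$ depend only on $m$. They do not depend on $\eta>0$, which is fixed sufficiently small in terms of $m$.

### Step A. The Instances

Let $\mathcal H=\{y\in\mathbb R^m:\sum_iy_i=0\}$, let $\Pi$ be the orthogonal projection onto $\mathcal H$, and fix a unit vector $\bar v\in\mathcal H$. Put
$$Y=\{y\in\mathcal H:\|y\|\le1/32\},\qquad r_0=\frac1{64m},\qquad q(y)=(\|y\|-r_0)_+^2.$$
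For small $\ell$, choose points $y_1,\dots,y_N\in\mathcal H$ whose balls of radius $2\ell$ are disjoint and lie in $\{\|y\|<r_0\}$. We can arrange $c\ell^{-(m-1)}\le N\le C\ell^{-(m-1)}$. Let $R=2\log(3N)$. The parameters $a,\ell,\delta>0$ will satisfy
$$a/\eta\le\ell\le\sqrt a,\qquad\mu\le a,\qquad\delta R^2\le\eta a. \tag{12}$$
In particular, $a\le\eta^2$ and $\ell\le\eta$.

Fix a smooth $\chi:\mathcal H\to[0,1]$ that equals $1$ on the unit ball and is supported in the open ball of radius $2$. Define $\phi:\mathcal H\to\mathbb R^N$ by $\phi_j(y)=\chi((y-y_j)/\ell)$. The supports are disjoint, so
$$\|\phi\|\le1,\qquad\|D\phi\|\le C/\ell,\qquad\|D^2\phi\|\le C/\ell^2.$$
With $Z$ the unit ball of $\mathbb R^N$, define on $Y\times Z$
$$U(y,z)=q(y)+a\|z-\phi(y)\|^2\in[0,1/32].$$

*The MDP.* The unknown quantity is a sign vector $\varsigma\in\{\pm1\}^N$. At $s_0$ the reward is zero, and the actions are pairs $(j,o)\in[N]\times\{0,1\}^m$. With probability $1/2$, the next state is $o$. Otherwise, it is a vector of independent bits with means $1/2-4\delta\varsigma_j\bar v_i$. Each state $o'\in\{0,1\}^m$ has one action, pays the reward vector $o'$, and is absorbing until the restart.

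*The policy class.* Given $(y,z)\in Y\times Z$, draw $j\sim\mathrm{softmax}(Rz)$. Independently, draw independent bits $o_i$ with means $1/2-4(y_i+U)\in[1/4,3/4]$. Since $\gamma=1/2$ and $J_i^{\rm ub}=2$,
$$f(y,z)=\tfrac74\mathbf 1+y+U(y,z)\mathbf 1+\delta S(z)\bar v,\qquad S(z)=\sum_j\varsigma_j\,\mathrm{softmax}(Rz)_j. \tag{13}$$
Differentiating the softmax gives $|S|\le1$, $\|\nabla S\|\le CR$ and $\|\nabla^2S\|\le CR^2$.

Identify $\mathcal H$ with $\mathbb R^{m-1}$, and take the policy parameter to be
$$\theta=C_0\big(\sqrt a\,y/\ell,\ Rz\big).$$
The set $\Theta$ is then a product of two balls. The gradient $\nabla_yU$ is $C(1+a/\ell^2)$-Lipschitz in $y$, and the change of variables multiplies this constant by $\ell^2/(aC_0^2)$. The first derivatives and the other second derivatives of $U$ are bounded by $C$. By (12), each $y_i+U$ therefore has a bounded, Lipschitz gradient in $\theta$, with constants $C/C_0$. The same is true of $\log\mathrm{softmax}(Rz)_j$. A sufficiently large $C_0=C_0(m)$ gives Assumption 2 with $M_g=M_h=1$.

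Define $\sigma_y$ and $\sigma_z$ as $\sigma$ was defined, but for the blocks $y\in Y$ and $z\in Z$. Then
$$\sigma^2=C_0^{-2}\big(\ell^2\sigma_y^2/a+\sigma_z^2/R^2\big). \tag{14}$$

### Step B. Gradient Domination at Every Preference

**Lemma 5.** *If every coordinate of $w=w_p(u)$ is at least $c_1=1/(4m^2)$, then for all $u'$, with $D=D_p(u',u)$,*
$$\|u'-u\|\le C\big(D+\sqrt{\mu D}+|\langle w,u'-u\rangle|\big).$$

*Proof.* As $w_i=p_i\lambda_i$, both $p_i$ and $\lambda_i$ are at least $c_1$. Put $X_i=p_i(u_i'-u_i)-\langle w,u'-u\rangle$ and $t=\max_i|X_i|$. Then
$$\sum_i\lambda_iX_i=0,\qquad D=\mu\log\sum_i\lambda_ie^{X_i/\mu}.$$
The first identity forces $X_i\ge c_1t$ for some $i$. The function $e^x-1-x$ is nonnegative, and it increases for $x\ge0$. With $x=c_1t/\mu$, we obtain
$$D\ge\mu\log\big(1+c_1(e^x-1-x)\big)\ge c\mu\min\{x,x^2\}.$$
The last step holds because the ratio of the logarithm to $\min\{x,x^2\}$ is continuous and positive, with positive limits at $0$ and $\infty$. Hence $t\le C(D+\sqrt{\mu D})$. Finally, $|u_i'-u_i|\le(t+|\langle w,u'-u\rangle|)/c_1$. ∎

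**Lemma 6.** *For all $\varsigma$, all $p\in\Delta_m^{++}$ and all $(y,z)\in Y\times Z$, the gap $E$ satisfies*
$$E\le C(\sigma_y^2+\sigma_z^2/a)\qquad\text{and}\qquad E\le C(\sigma_y+\sigma_z).$$

*Proof.* Since $E\le1$, we may assume $\sigma_y<1/(8m^2)$. Let $(y^*,z^*)$ be a minimizer, with regret vector $f^*$. Write $\Delta y=y^*-y$, $\Delta z=z^*-z$ and $\Delta\phi=\phi(y^*)-\phi(y)$. Put $w=w_p(f)$, $\bar w=\|w\|_1\in[1/(2m),1]$ and $D=D_p(f^*,f)$. By definition,
$$\langle w,f^*-f\rangle=-E-D. \tag{15}$$

We expand the left side at $(y,z)$ using (13). Its linear part is at least $-\sigma_y\|\Delta y\|-\sigma_z\|\Delta z\|$. There are three remainders.

- The function $q$ is convex, so its remainder $D_q$ is nonnegative.
- The term containing $S$ contributes at most $C\bar w\delta R^2\|\Delta z\|^2\le\bar wa\|\Delta z\|^2/4$ in absolute value.
- The remainder of $a\|z-\phi(y)\|^2$ is
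$$a\|\Delta z-\Delta\phi\|^2-2a\langle z-\phi(y),\Delta\phi-D\phi(y)\Delta y\rangle\ge\tfrac a2\|\Delta z\|^2-\Gamma,$$
where $\Gamma=a\|\Delta\phi\|^2+4a\|\Delta\phi-D\phi(y)\Delta y\|$.

Let $\psi(x)=\min\{x,x^2/a\}$. The bounds on $\phi$ and $\ell\ge a/\eta$ give
$$\Gamma\le Ca\min\{\|\Delta y\|/\ell,\ \|\Delta y\|^2/\ell^2\}\le C\eta\,\psi(\|\Delta y\|).$$
Also, $\Gamma=0$ if both $\|y\|$ and $\|y^*\|$ are at least $r_0$. Substituting in (15) yields
$$E+D+\bar w\big(D_q+\tfrac a4\|\Delta z\|^2\big)\le\sigma_y\|\Delta y\|+\sigma_z\|\Delta z\|+\bar w\Gamma. \tag{16}$$
We claim that
$$E+\|\Delta y\|^2+a\|\Delta z\|^2\le C\big(\sigma_y\|\Delta y\|+\sigma_z\|\Delta z\|\big). \tag{17}$$

*Case 1: $\|y\|>2r_0$.* Within distance $r_0/2$ of $y$, the Hessian of $q$ is at least $\frac23I$. The remainder of a convex function is nondecreasing along rays. Hence
$$D_q\ge\tfrac13\min\{\|\Delta y\|,r_0/2\}^2\ge c\|\Delta y\|^2.$$
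If $\Gamma\ne0$, then $\|\Delta y\|\ge r_0$, so $\Gamma\le C\eta\|\Delta y\|^2\le D_q/2$. Thus (16) implies (17).

*Case 2: $\|y\|\le2r_0$.* Here $y$ is interior to $Y$, so $\sigma_y=\|\Pi w+\bar w\nabla_yU\|$. We have $\|\nabla_yU\|\le2r_0+C\eta\le1/(4m)$ and $\sigma_y\le\bar w/(4m)$. Therefore $\|\Pi w\|\le\bar w/(2m)$, and every $w_i$ is at least $\bar w/(2m)\ge c_1$. So Lemma 5 applies.

Let $X=E+D+a\|\Delta z\|^2$. Projecting (13) onto $\mathcal H$, and using Lemma 5, (12) and (15), gives
$$\|\Delta y\|\le\|f^*-f\|+C\delta R\|\Delta z\|\le C\big(X+\sqrt{aX}\big).$$
Treating $X\ge a$ and $X<a$ separately, we obtain $\|\Delta y\|^2\le\psi(\|\Delta y\|)\le CX$. Hence $\Gamma\le C\eta X\le X/(16m)$. The left side of (16) is at least $X/(8m)$, so (17) follows.

Young's inequality applied to (17) gives the first assertion. The bounds $\|\Delta y\|,\|\Delta z\|\le2$ give the second. ∎

### Step C. A Successful Algorithm Recovers Every Sign

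Let $u^j=\frac74\mathbf 1+y_j$. Choose $p^j\in\Delta_m^{++}$ so that $\mu\log p_i^j+p_i^ju_i^j$ does not depend on $i$. Such a point exists: as the common value ranges over $\mathbb R$, the sum of the solutions ranges continuously over $(0,\infty)$. Note that $p^j$ does not depend on $\varsigma$.

This choice gives $w_{p^j}(u^j)=(\bar w/m)\mathbf 1$ for some $\bar w\ge1/(2m)$. By (13),
$$G_\mu(\theta\mid p^j)-\Psi_{p^j}(u^j)=\bar w\,U(y,z)+D_{p^j}(f(y,z),u^j). \tag{18}$$
Let $\mathbf e_j$ be the $j$-th basis vector of $\mathbb R^N$. Both terms on the right are nonnegative, and both vanish at $(y_j-\delta S(\mathbf e_j)\bar v,\ \mathbf e_j)$. Hence (18) equals $\mathrm{Gap}(\theta\mid p^j)$.

Suppose this gap is at most $\epsilon$. Lemma 5 gives a constant $C_1=C_1(m)\ge1$ with
$$\|y+\delta S(z)\bar v-y_j\|\le\|f-u^j\|\le C_1\sqrt{\epsilon(\epsilon+\mu)}.$$
We now fix
$$\delta=4C_1\sqrt{\epsilon(\epsilon+\mu)}.$$
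Then $\|y-y_j\|\le2\delta\le\ell$, so $\phi(y)=\mathbf e_j$. Since $\epsilon\le\delta\le\eta a$, (18) gives $\|z-\mathbf e_j\|^2\le2m\epsilon/a\le1/16$. Thus $z_j$ exceeds every other coordinate by at least $1/2$, and
$$\mathrm{softmax}(Rz)_j\ge(1+Ne^{-R/2})^{-1}=3/4.$$
It follows that $\varsigma_jS(z)\ge1/2$, and therefore
$$\varsigma_j\langle\bar v,y-y_j\rangle\le-\delta/2+\delta/4<0.$$
Any $\epsilon$-optimal parameter for $p^j$ thus determines $\varsigma_j$.

### Step D. Complete the Proof

Run the algorithm on the instance with all signs positive. Some site $j$ is chosen in at most $n/N$ episodes in expectation. Flip only $\varsigma_j$.

The two instances differ in at most one transition per episode, and only when site $j$ is chosen. By convexity of relative entropy, that transition contributes at most the divergence between the two product Bernoulli laws, which is at most $C\delta^2$. By the chain rule, the divergence between the two full transcripts is at most $C\delta^2n/N$.

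Step C distinguishes the two instances with success probability at least $2/3$ under each. Their total variation distance is therefore at least $1/3$. Pinsker's inequality gives
$$n\ge\frac{cN}{\delta^2}\ge\frac{c\,\ell^{-(m-1)}}{\epsilon(\epsilon+\mu)}. \tag{19}$$

*Part (a).* Take $a=C_2\rho\log^2(1/\rho)$ and $\ell=a/\eta$, with $C_2\ge1$. Then $R\le C\log(1/\rho)$ and $\delta\le C\rho$, where $C$ does not depend on $C_2$. So (12) holds when $C_2$ is large and $\rho$ is small. Since $\ell^2/a\ge a$, Lemma 6 and (14) give
$$\mathrm{Gap}\le\frac{CR^2}a\,\sigma^2\le\frac{\sigma^2}{2\rho}$$
for large $C_2$. Assumption 3 holds, and (19) is the claimed bound.

*Part (b).* Take $a=C_2\epsilon\log^2(1/\epsilon)$ and $\ell=\sqrt a$. Now $R\le C\log(1/\epsilon)$ and $\delta\le C\epsilon$, so (12) holds when $C_2$ is large and $\epsilon$ is small. Lemma 6 and (14) give $\mathrm{Gap}\le CR\sigma\le C\log(1/\epsilon)\,\sigma$. Assumption 3 holds with $\alpha=1$, and (19) again gives the claimed bound. ∎
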